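# Complex zeros and the non perturbative correction in the $p$-spin glass, $p\ge 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ising $p$-spin glass is studied for $p\ge4$ at every temperature above the static transition. The probability that the partition function $Z$ vanishes in a small fixed disc around a real inverse temperature is shown to be exponentially small in the number of spins. As the disc shrinks, the rate tends to the action of the one-block metastable saddle point of replica theory. If this saddle point is unique, the excess $Z/\mathbb EZ-1$ of the rare samples has a limiting Pareto law whose index is the block size $m$, and their zeros near the axis form an arithmetic progression. Under a further explicit condition on the action, these samples contribute to the mean free energy a term proportional to $\pi/\sin\pi m$, as predicted by Campellone. Both conditions are verified for large $p$ at fixed temperature, the second outside a discrete set of temperatures. The amplitude of the term is determined to exponential order only.

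## 1 Introduction

A replica calculation normally retains one saddle point and discards the others. Campellone [1] argued that one of the discarded points leaves a measurable trace. He inserted a single block of $m$ replicas in the overlap matrix and turned the sum over $m$ into a contour integral. This reproduced the exponentially small term found by Derrida [2] in the high temperature free energy of the Random Energy Model (R.E.M.). He predicted a similar term for the $p$-spin model [3].

At finite $p$ there are two difficulties. The ansatz, which involves a non-integer $m>1$, is uncontrolled. Moreover the free energy has corrections in powers of $1/N$, so it is not clear what an exponentially small addition should mean.

The complex zeros of $Z$ remove the ambiguity. Their mean density is $(2\pi)^{-1}$ times the Laplacian of $\mathbb E\ln|Z|$, and the Laplacian annihilates every correction that is analytic in the temperature. It will be proved, for all $p\ge4$ and throughout the paramagnetic phase, that the exponential rate of this density next to the real axis is the one-block action. The metastable point thus describes a mean field analogue of the tail of zeros behind Griffiths singularities [4]. Under conditions on the action that are checked for large $p$, the law of the rare samples, the positions of their zeros and the factor $1/\sin\pi m$ are also obtained.

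The zeros of the R.E.M. were studied in [5, 6]. For $p$-spin models, zero-free regions of typical samples were found in the second moment regime in [7], and around the whole high temperature interval in [8]. Upper deviations of the free energy were treated with replicas in [9, 10] and rigorously in [11–14]. The rate functions of [12–14] come from moments of order less than one, whereas the samples considered here require $m>1$. We know of no earlier determination, at finite $p$, of the probability of a zero or of the law of these samples.

The main new step is an analytic continuation in the space of couplings. It shows that even an exponentially unlikely sample has $Z\approx\mathbb EZ$ at nearby complex temperatures, unless it contains a state that competes with the paramagnet.

Section 2 recalls the R.E.M. formula, Section 3 defines the action, and Section 4 states the results. Sections 5 and 6 bound the probability of a competing state from above and from below. Section 7 treats the zeros, Section 8 the correction to the free energy, and Section 9 large $p$.

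## 2 The Random Energy Model

Take $2^N$ independent centred Gaussian energies of variance $N$ and put $L=Z/\mathbb EZ$. In this normalization the inverse temperature of [1] is $\sqrt2\beta$. For $\beta<\sqrt{2\ln2}$ let
$$m_\infty=\frac12+\frac{\ln2}{\beta^2},\qquad I_\infty=\frac{\beta^2}2(m_\infty-1)^2 .$$
For $k<m_\infty<k+1$ the formula of [1, 2] reads
$$\mathbb E\ln L=\sum_{j=2}^k\frac{(-1)^{j+1}}j\,\mathbb E(L-1)^j+\frac{\pi}{\sin\pi m_\infty}\cdot\frac{e^{-NI_\infty}}{m_\infty\beta\sqrt{2\pi N}}+\cdots\tag{1}$$
The last factor is asymptotically the probability that one level has Boltzmann weight greater than $\mathbb EZ$. This reading of (1) is the one that survives at finite $p$.

## 3 The Metastable Point

Throughout, $p\ge4$ and $\gamma$ is a standard Gaussian variable. For $0<q\le1$ put
$$\lambda=p\beta^2q^{p-1},\qquad\theta=(p-1)\beta^2q^p,\qquad b=\lambda-\theta>0 .$$
The action of one block of $m$ replicas with mutual overlap $q$ is
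$$S(m,q)=\tfrac12m(m-1)\theta-\ln\mathbb E\big(e^{-\lambda/2}\cosh\sqrt\lambda\gamma\big)^m .\tag{2}$$
The action of the metastable point is
$$I=I(\beta)=\inf_{0<q\le1}\ \sup_{m\ge1}S(m,q).\tag{3}$$

Three facts about $S$ will be used. First, symmetry and a Gaussian shift give
$$S=(m-1)\ln2-\tfrac12m(m-1)b-\kappa,\tag{4}$$
where, with $Y=m\lambda+\sqrt\lambda\gamma$,
$$e^\kappa=\mathbb E(1+e^{-2Y})^{m-1}=\mathbb E[(1+e^{-2Y})^m;\,Y>0].$$
In particular $\kappa\ge0$ for $m\ge1$. Second, $\cosh y\le e^{y^2/2}$ and $\theta\ge\frac34q\lambda$ give
$$S\Big(\frac1{2\lambda},q\Big)\ge\frac{3q}{64\lambda}-1\qquad(\lambda\le1/4),\tag{5}$$
and the right side diverges as $q\to0$. Third, $S/m$ is concave in $m$. This follows from inequality (20) below, whose proof uses nothing else in the paper.

By (4) and (5), both extrema in (3) are attained. Suppose $I>0$ and write $V=\sup_mS(m,q)$. The maximizers in $m$ are zeros of the strictly concave nonpositive function $(S-V)/m$, so there is exactly one, $m(q)$. By (4),
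$$\underline m:=\inf_qm(q)\ge1+I/\ln2>1 .$$

At fixed $\lambda$, increasing $\beta$ decreases $q$ and $\theta$. Hence $I(\beta)$ is nonincreasing, and strictly decreasing where it is positive. Let $\beta_c=\sup\{\beta:I(\beta)>0\}$. Since $S(1,q)=0$, one has $I>0$ exactly when $\partial_mS(1,q)>0$ for all $q$. By the criterion of [15], $\beta_c$ is therefore the static transition point. From now on $0<\beta<\beta_c$.

For $q_0>0$ define the continuous function
$$I_{q_0}(t)=\min_{q_0\le q\le1}\ \max_{m\ge1}\,[S(m,q)+mt].$$
For $t\ge0$ define $I_0(t)$ in the same way with $0<q\le1$. It is also continuous, and
$$I_0(t)\ge I+\underline m\,t.\tag{6}$$

The saddle point is called *unique* if (3) has a single minimizer $q_*$. In that case put
$$m_*=m(q_*),\qquad\Delta=(m_*-1)\beta q_*^p .$$
Gaussian integration by parts gives
$$\partial_qS=\tfrac12m(m-1)\lambda'(q)\big(q-\mathbb E_m\tanh^2\sqrt\lambda\gamma\big),$$
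where $\mathbb E_m$ is weighted by $\cosh^m\sqrt\lambda\gamma$. Thus $q_*<1$, the saddle point is stationary, and $\partial_\beta S=-m_*\Delta$ there. For $q_0<q_*$ and inverse temperature $\beta+u$, the envelope theorem yields
$$I_{q_0}^{\beta+u}(t)=I+m_*(t-\Delta u)+o(|t|+|u|).\tag{7}$$
Also $I_0(t)=I_{q_0}(t)$ for small $t\ge0$.

## 4 The $p$-Spin Model

Let $\Sigma=\{\pm1\}^N$, let $\mathrm{Av}$ be the uniform average over configurations, and put $R(x,y)=x\cdot y/N$. The Hamiltonian is
$$H_g(\sigma)=\sqrt{N\Big/\tbinom Np}\sum_{i_1<\dots<i_p}g_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},$$
with $g$ a standard Gaussian vector. For any coupling vector $v$ one has $|H_v|\le\sqrt N|v|$. The covariance is $N\xi_N(\sigma,\sigma')$, where
$$\xi_N=R^p+O(1/N),\qquad|\xi_N|\le C(|R|^p+N^{-p/2}).\tag{8}$$
Both estimates follow from Newton's identities, because the power sums of the numbers $\sigma_i\sigma_i'$ equal $NR$ or $N$.

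For $z\in\mathbb C$ and $A\subset\Sigma$ put
$$w^g_z=e^{zH_g-Nz^2/2},\qquad L^g_A(z)=\mathrm{Av}\,w_z^g1_A .$$
An omitted $z$ means $z=\beta$, and an omitted $A$ means $A=\Sigma$. Thus $L(z)=Z(z)/\mathbb EZ(z)$. Let $\mathcal N_r$ be the number of zeros of $Z$ in $|z-\beta|\le r$, and let
$$P_N=\mathbb P(L>2).$$

**Theorem 1.** *Let $p\ge4$ and $0<\beta<\beta_c$.*

*(a) For every $\eta>0$ there are $r,C>0$ such that, for large $N$,*
$$\mathbb P\Big(\sup_{|z-\beta|\le r}|L(z)-1|>CN^{-1/2}\Big)\le e^{-N(I-\eta)} .$$

*(b) One has $P_N=e^{-NI+o(N)}$, and*
$$\lim_{r\to0}\liminf_{N\to\infty}\frac1N\ln\mathbb P(\mathcal N_r\ge1)=\lim_{r\to0}\limsup_{N\to\infty}\frac1N\ln\mathbb E\,\mathcal N_r=-I .$$

Write $r_k(x)=\ln(1+x)-\sum_{j=1}^k(-1)^{j+1}x^j/j$.

**Theorem 2.** *Assume in addition that the saddle point is unique.*

*(a) For every $x>0$,*
$$\mathbb P(L-1>x)/P_N\to x^{-m_*},\qquad\mathbb P(L-1<-x)/P_N\to0 .$$

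*(b) Fix $x>0$. Conditionally on $L-1>x$,*
$$L(\beta+\omega/N)-1-(L-1)e^{\Delta\omega}\to0$$
*in probability, locally uniformly in $\omega\in\mathbb C$. The zeros in this window are therefore asymptotic to*
$$\omega=\big[-\ln(L-1)+i\pi(2j+1)\big]/\Delta,\qquad j\in\mathbb Z .$$

*(c) Suppose that an integer $k$ satisfies $k<\underline m$ and $m_*<k+1$. Then, for any cutoff $x_N\to0$ with $\sqrt Nx_N\to\infty$,*
$$\begin{aligned}\mathbb E\ln L={}&\sum_{j=2}^k\frac{(-1)^{j+1}}j\,\mathbb E(L-1)^j+\mathbb E\big[r_k(L-1);\,|L-1|\le x_N\big]\\&+\Big(\frac\pi{\sin\pi m_*}+o(1)\Big)P_N .\end{aligned}\tag{9}$$

Formula (9) is the finite-$p$ form of (1). Its second term is the perturbative remainder, taken over samples for which the series of the logarithm converges. The last term does not depend on the cutoff. If $m_*<2$, the hypothesis of (c) holds automatically with $k=1$.

**Theorem 3.** *Fix $0<\beta<\sqrt{2\ln2}$. For all large $p$ one has $\beta<\beta_c$, and the saddle point is unique. Moreover $m_*-m_\infty$, $\underline m-m_\infty$, $I-I_\infty$ and $1-q_*$ are $O(e^{-cp})$. If $m_\infty$ is not an integer, (9) therefore holds for all large $p$ with $k=\lfloor m_\infty\rfloor$.*

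In the proofs, constants do not depend on $N$, and $N$ is large. The parameter $\delta$ of the next section is always taken small in terms of the constants already fixed.

## 5 The Pure States

For a probability measure $\mu$ on $\Sigma$, let $D(\mu)$ be its entropy relative to the uniform measure, and put
$$F_g(\mu)=\frac1N\big[\beta\mu(H_g)-D(\mu)\big]-\frac{\beta^2}2 .$$
Then $N^{-1}\ln L_A$ is the maximum of $F$ over measures on $A$.

Let $x_\mu$ be the mean of $\mu$ and $q_\mu=R(x_\mu,x_\mu)$. Call $\mu$ *pure* if its covariance matrix has Hilbert–Schmidt norm at most $\delta^2N$. For such $\mu$ and any $y\in[-1,1]^N$,
$$\mu^{\otimes2}\big((R-q_\mu)^2\big)\le3\delta^2,\qquad\mathrm{Var}_\mu R(\cdot,y)\le\delta^2 .\tag{10}$$

The pinning lemma [16, 17] states that for any $\mu$ and $T$ one can condition on at most $T$ spins so that the mean squared Hilbert–Schmidt norm of the covariance is at most $CN^2/T$. Hence there is $M=M(\delta)$ with the following property. Every $\mu$ admits a partition into at most $M$ cells in which the *good* cells carry mass at least $1-2\delta$. A cell is good if it has mass at least $\delta/M$ and a pure conditional law. Applied to the Gibbs measure on $A$, this gives
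$$N^{-1}\ln L_A=\max\{F(\mu):\mu\text{ pure on }A\}+O_\delta(1/N).\tag{11}$$
Since $\mu(H_v)^2\le N|v|^2\mu^{\otimes2}(\xi_N)$, a pure $\mu$ also satisfies
$$|F_{g+v}(\mu)-F_g(\mu)|\le\beta N^{-1/2}|v|\,\big(q_\mu^2+C\sqrt\delta\big).\tag{12}$$

The next lemma combines a TAP upper bound, in the manner of [14, 18, 19], with a Gaussian comparison of Guerra type, as in [13].

**Lemma 4.** *(a) For every $K$ there is $q_0>0$ such that, for any $\epsilon>0$ and small $\delta$, with probability at least $1-e^{-KN}$ all pure $\mu$ with $q_\mu\le q_0$ satisfy $F(\mu)\le-q_\mu/32+\epsilon$.*

*(b) Let $q_0,\epsilon>0$ and $t\in\mathbb R$. For small $\delta$, the probability that some pure $\mu$ has $q_\mu\ge q_0$ and $F(\mu)\ge t$ is at most $e^{-N(I_{q_0}(t)-\epsilon)}$.*

*Proof.* Let $\hat H(x)=N^{(1-p)/2}\sum\hat g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}$, summed over all indices. Its covariance is $NR^p$. It can be coupled with $H$ so that $\hat H(\sigma)-H(\sigma)$ has bounded variance. Then $\max_\sigma|\hat H-H|\le\epsilon N$ outside an event of probability $e^{-cN^2}$, so we may work with $\hat H$.

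Round each coordinate of $x_\mu$ towards zero, to the grid $\delta\mathbb Z\cap(-1,1)$. Fix a resulting point $x$ and put $q=R(x,x)$. Let $\Theta_x$ be the supremum of $F(\mu)-\beta\hat H(x)/N$ over the pure measures that round to $x$.

Let $\pi_x$ be the product measure with mean $x$, and let $J$ be the convex conjugate of $\ln\cosh$. The direction of rounding gives
$$D(\mu)\ge D(\mu|\pi_x)+\sum_iJ(x_i).$$
Put $\tilde H(\sigma)=\hat H(\sigma)-\hat H(x)-\nabla\hat H(x)\cdot(\sigma-x)$. The quantity $\beta^2\mathrm{Var}\,\tilde H(\sigma)/N$ is a polynomial in $q$ and $R(\sigma,x)$, equal to $\beta^2-b(q)$ when $R(\sigma,x)=q$. By (10), its $\mu$-average is $\beta^2-b(q)+O(\delta)$. The Gibbs inequality gives
$$\mu\big(\beta\tilde H-\tfrac12\beta^2\mathrm{Var}\,\tilde H\big)-D(\mu|\pi_x)\le\ln\pi_x\big(e^{\beta\tilde H-\beta^2\mathrm{Var}\,\tilde H/2}\big).$$
The right side does not depend on $\mu$ and has nonpositive expectation. The gradient term is at most $\delta\sqrt N|\nabla\hat H(x)|$, whose expectation is $O(\delta N)$. Therefore
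$$\mathbb E\,\Theta_x\le-\frac1N\sum_iJ(x_i)-\frac{b(q)}2+C\delta .$$

By (10), $\mu(\hat H)-\hat H(x)$ has variance $O(\delta N)$. So $\Theta_x$ exceeds its mean by $\epsilon/4$ with probability at most $e^{-cN\epsilon^2/\delta}$. There are at most $(3/\delta)^N$ grid points. Thus, outside an event whose exponential rate can be made arbitrarily large, every pure $\mu$ and its rounding $x$ satisfy
$$F(\mu)\le\mathcal T(x)+\frac\epsilon2,\qquad\mathcal T(x)=\frac1N\Big[\beta\hat H(x)-\sum_iJ(x_i)\Big]-\frac{b(q)}2 .\tag{13}$$

On the grid points with a given $q$, compare $\beta\hat H(x)+\sqrt{N\theta}\gamma$ with $\sqrt\lambda\sum_i\gamma_ix_i$, where all the Gaussians are independent. The variances agree, and $\beta^2R^p+\theta\ge\lambda R$ for $|R|\le q$. Slepian's inequality and $xy-J(x)\le\ln\cosh y$ give $\mathbb Ee^{mN\max\mathcal T}\le e^{-NS(m,q)}$. Hence
$$\mathbb P\Big(\max_{R(x,x)=q}\mathcal T(x)\ge t\Big)\le e^{-N(S(m,q)+mt)} .\tag{14}$$

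On the grid, $q$ takes $O_\delta(N)$ values, and $q_\mu-2\delta\le q\le q_\mu$. Part (b) follows by continuity of $I_{q_0}(t)$ in both arguments. For (a), note that $\mathcal T(0)=0$, and for $q>0$ take $t=-q/32$ and $m=1/(2\lambda)$. By (5), $S+mt\ge q/(32\lambda)-1$, which exceeds $K+1$ for small $q$. ∎

Call $(g,A)$ *$(c,\epsilon)$-paramagnetic* if $F_g(\mu)\le-cq_\mu+\epsilon$ for all pure $\mu$ on $A$. By (10)–(12), this implies
$$L_A^{g+u}\le e^{2\epsilon N}\qquad\text{whenever }\beta|u|\le c\sqrt N,\tag{15}$$
$$L^g_{A\cap\{|R(\sigma,\cdot)|\ge\rho\}}\le e^{(-c\rho^2+2\epsilon)N}\qquad\text{for all }\sigma\in\Sigma,\ \rho>0.\tag{16}$$
Lemma 4, with $t=-c$ in part (b), has the following consequence.

**Corollary 5.** *For every $\eta>0$ there is $c>0$ such that, for every $\epsilon>0$, the pair $(g,\Sigma)$ is $(c,\epsilon)$-paramagnetic with probability at least $1-e^{-N(I-\eta)}$.*

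Lemma 4 and (11) also give $\mathbb P(L\ge e^{tN})\le e^{-NI_0(t)+o(N)}$ for $t>0$. Sum this over thin slices of $N^{-1}\ln L$, using (6), and control very large values by $\mathbb EL^n\le e^{n^2\beta^2N/2}$. The result is
$$\mathbb E[L^j;\,L>e^{tN}]\le e^{-N(I+(\underline m-j)t)+o(N)}\qquad(t>0,\ 0\le j\le\underline m).\tag{17}$$

## 6 The Planted Replicas

**Proposition 6.** *For $t>0$, $\ \mathbb P(L\ge e^{tN})\ge e^{-NI_0(t)-o(N)}$.*

Biasing the disorder by $Z$ removes one replica from the block and turns it into an external field. After finitely many steps the block has size at most one, and a Parisi formula applies. As before, we may work with $\hat H$.

Put $\xi(u)=\beta^2u^p$. Let $\zeta$ be a distribution function on $[0,1]$ or a nonnegative step function. Let $\Phi_\zeta$ solve
$$\partial_u\Phi+\tfrac12\xi''\big(\partial_x^2\Phi+\zeta(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,x)=\ln\cosh x,$$
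and set
$$\mathcal P(\zeta,h)=\Phi_\zeta(0,h)-\frac12\int_0^1u\,\xi''\zeta\,du-\frac{\beta^2}2 .$$
For independent fields $h_i$ with a finitely supported law $\nu$, let
$$Z_\nu=\mathrm{Av}\exp\big(\beta\hat H(\sigma)+h\cdot\sigma-N\beta^2/2\big).$$
Theorem 2.1 of [12], which extends [11], states that for $0<s<1$
$$\psi(s):=\lim_N\frac1N\ln\mathbb EZ_\nu^s=\min_{\zeta(0)\ge s}\ln\int e^{s\mathcal P(\zeta,h)}\,d\nu(h),\tag{18}$$
where the minimum is over distribution functions.

Write $\zeta=s+(1-s)\zeta'$, with $\zeta'$ an arbitrary distribution function. The functional $\mathcal P$ is differentiable along segments [20, Theorem 2]. So the convex function $\psi$ is touched from above at each point by a differentiable function, and is itself differentiable. Since $\ln\mathbb EZ_\nu^s\le CN$ for $|s|\le2$, it is Lipschitz on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=\ln\int\cosh h\,d\nu$. The usual exponential tilt gives, for $0<s<1$ and $\epsilon>0$,
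$$\mathbb P\big(|N^{-1}\ln Z_\nu-\psi'(s)|\le\epsilon\big)\ge e^{N(\psi(s)-s\psi'(s))-o(N)} .\tag{19}$$

Fix $q$. For $m>0$, let $\zeta_{m,q}$ equal $m$ on $[0,q)$ and $1$ on $[q,1]$. The Cole–Hopf transformation gives
$$\phi_\nu(m):=\ln\int e^{m\mathcal P(\zeta_{m,q},h)}d\nu=\ln\int K_m\,d\nu-\tfrac12m(m-1)\theta,$$
where $K_m(h)=\mathbb E\big(e^{-\lambda/2}\cosh(h+\sqrt\lambda\gamma)\big)^m$. With zero field, $\phi_\nu=-S$.

Let $X_u=h+W_u$, where $h\sim\nu$ and $W$ is an independent Gaussian martingale of variance $\xi'(u)$. Let $Q$ be the law with density proportional to $\cosh^{m-1}(X_q)\cosh(X_1)$. Define
$$\alpha_u=\mathbb E_Q[\tanh X_1\mid X_{\le u}],\qquad G(s)=\frac12\int_0^s\xi''(u)\big(\mathbb E_Q\alpha_u^2-u\big)\,du .$$
Note that $\alpha_u=\tanh X_u$ for $u\ge q$.

The Auffinger–Chen representation [21] is
$$\Phi_\zeta(0,h)=\sup_a\mathbb E\Big[\ln\cosh\Big(h+W_1+\int\zeta\xi''a\Big)-\frac12\int\zeta\xi''a^2\Big],$$
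where $a$ runs over bounded adapted controls. Its proof by Itô's formula does not use monotonicity of $\zeta$. For $\zeta_{m,q}$ the optimal control is $\alpha$, and the controlled process has the law $Q$ conditioned on $h$.

Use this same control for another $\zeta$. Together with $\ln\cosh(X_1+y)\ge\ln\cosh X_1+y\tanh X_1$, it gives
$$\mathbb E_Q\mathcal P(\zeta,h)\ge\mathbb E_Q\mathcal P(\zeta_{m,q},h)+\int(\zeta-\zeta_{m,q})\,dG .\tag{20}$$
In particular $\mathbb E_Q\,\partial_m\mathcal P(\zeta_{m,q},h)=G(q)$. Let $D_0\ge0$ be the entropy of the $Q$-law of $h$ relative to $\nu$. Then
$$\begin{aligned}f&:=\phi_\nu'(m)=\mathbb E_Q\mathcal P(\zeta_{m,q},h)+mG(q),\\ \mathcal I&:=mf-\phi_\nu(m)=D_0+m^2G(q).\end{aligned}\tag{21}$$

**Lemma 7.** *Suppose $G(s)\le G(q)$ for all $s\in[0,1]$. Then for every $\epsilon>0$,*
$$\mathbb P\big(Z_\nu\ge e^{N(f-\epsilon)}\big)\ge e^{-N\mathcal I-o(N)} .$$

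*Proof.* Note that $G(q)\ge G(0)=0$, so $\mathcal I\ge0$. If $\zeta$ is a distribution function with $\zeta(0)\ge s$, integration by parts gives
$$\int(\zeta-\zeta_{m,q})\,dG\ge(s-m)G(q).$$
The Gibbs inequality in (18), followed by (20) and (21), yields
$$\psi(s)\ge sf+(s^2-2sm)G(q)-D_0\ge sf-\mathcal I .\tag{22}$$

*Case 1: $f\le\psi'(1-)$.* If $f-\epsilon/2=\psi'(s)$ for some $s\in(0,1)$, apply (19) and (22). Otherwise $f-\epsilon/2\le\psi'(0+)$, and (19) with $s\to0$ gives probability $e^{-o(N)}$.

This case includes every $m\le1$. Indeed, $\psi$ lies between $\phi_\nu$ and the tangent line (22) of $\phi_\nu$ at $m$, so the left derivative of $\psi$ at $m$ is $f$.

*Case 2: $f>\psi'(1-)$.* Here $m>1$, and we use induction on $\lceil m\rceil$. Let $\mathbb P^*$ have density $Z_\nu/\mathbb EZ_\nu$. It is realized by drawing independent pairs $(h_i,\sigma_i^*)$ with law proportional to $e^{h\sigma^*}\nu(dh)$, and adding $N\xi(R(\sigma,\sigma^*))$ to $\beta\hat H(\sigma)$. Call the resulting partition function $Z^*$. Let $\nu'$ be the law of $h_i+\lambda\sigma_i^*$.

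A Gaussian shift gives $K_m(h)=\frac12\sum_\pm e^{\pm h}K_{m-1}(h\pm\lambda)$. Thus
$$\phi_\nu(m)=\psi(1)+\phi_{\nu'}(m-1)-(m-1)\theta .$$
The quantities (21) for $(\nu',m-1)$ are therefore
$$f'=f+\theta,\qquad\mathcal I'=\mathcal I-f+\psi(1).$$

The hypothesis passes to $(\nu',m-1)$. To see this, adjoin to $Q$ a sign $\sigma^*$ with conditional mean $\tanh X_q$. On $[0,q]$ the joint density is proportional to $e^{\sigma^*X_q}\cosh^{m-1}X_q$. By the Cameron–Martin formula, $X_u+\sigma^*(\lambda-\xi'(u))$, $u\le q$, is the process attached to $(\nu',m-1)$. It is Markov in the enlarged filtration and ends at $X_q$. Hence
$$\alpha'_u=\mathbb E_Q[\tanh X_q\mid\sigma^*,X_{\le u}]\qquad(u\le q).$$
By Jensen's inequality $\mathbb E\alpha_u'^2\ge\mathbb E\alpha_u^2$ for $u\le q$, and there is equality for $u\ge q$. So the new $G$ is again maximal at $q$.

Let $Z^0$ be $Z^*$ without the added term. Since $\xi(R)\ge\lambda R-\theta$ for $R\ge0$, splitting according to the sign of $R(\sigma,\sigma^*)$ gives
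$$Z_{\nu'}\le e^{N\theta}Z^*+Z^0 .$$
Given the fields $h_i$, the law of $Z^*$ is the size-biased law of $Z^0$, which dominates that of $Z^0$. Thus $\mathbb P(Z_{\nu'}\ge2e^{N\theta}y)\le2\,\mathbb P(Z^*\ge y)$. By induction,
$$\mathbb P\big(Z^*\ge e^{N(f-\epsilon)}\big)\ge e^{-N\mathcal I'-o(N)} .$$
On the other hand, (19) with $s\to1$ gives $\mathbb P(Z^*\le e^{Nf})\ge e^{-o(N)}$.

Take two independent planted samples, and consider the event that the first satisfies the former inequality and the second the latter. Pass from one to the other by replacing the $N^p+N$ independent coordinates one at a time. Every intermediate sample has the planted law. Outside an event of probability $e^{-N^2}$, no step changes $\ln Z^*$ by more than $\epsilon N$. A union bound over the steps gives
$$\mathbb P\big(|N^{-1}\ln Z^*-f|\le\epsilon\big)\ge e^{-N\mathcal I'-o(N)} .$$
Removing the bias multiplies this by at least $e^{N(\psi(1)-f-\epsilon)}$. The resulting exponent is $\mathcal I+\epsilon$. Since the event in the lemma increases with $\epsilon$, the claim follows. ∎

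*Proof of Proposition 6.* Take zero field, and let $(m,q)$ attain $I_0(t)$. Since $\partial_mS(1,\cdot)>0$, all maximizers in $m$ exceed one. Thus $f=t$ and $\mathcal I=I_0(t)=m^2G(q)$.

For $s\in(0,1]$, let $m'>1$ maximize $S(m',s)+m't$. This maximum is at least $I_0(t)$. By (20) and (21),
$$\frac{m^2}{m'}G(q)\le t-\mathcal P(\zeta_{m',s},0)\le(2m-1)G(q)-(m'-1)G(s).$$
As $m^2/m'\ge2m-m'$, it follows that $G(s)\le G(q)$. Lemma 7 and the continuity of $I_0$ finish the proof. ∎

## 7 The Zeros

The first step is to bound the response of a typical sample to every change of the couplings, up to an order proportional to $N$.

**Lemma 8.** *There are $r_0,\epsilon_0,C>0$ such that the following holds with probability at least $3/4$. One has $\max|H_g|\le2N$, and for all $|z-\beta|\le r_0$, all $v$ and all $1\le l\le\epsilon_0N$,*
$$|L^g(z)-1|\le\frac C{\sqrt N},\qquad\frac1{l!}\big|\mathrm{Av}\,w_z^gH_v^l\big|\le\Big(C\frac{|v|}{\sqrt N}\sqrt{\frac lN}\Big)^l .\tag{23}$$

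*Proof.* Let $k_\rho=\prod_i(1+\rho\sigma_i\sigma_i')$ for $0\le\rho<1$. With this weight the products $\sigma_i\sigma_i'$ are independent with mean $\rho$. So (8) and subgaussian moment bounds give
$$\mathrm{Av}\,k_\rho|\xi_N|^j\le C^j\big(\rho^{pj}+(j/N)^{pj/2}\big)\qquad(j\ge1).\tag{24}$$
Let $n$ be an even integer nearest to $\epsilon N$, where $\epsilon$ is small. The constants $C$ below do not depend on $\epsilon$.

As in [22], let $g$ be the value at time $1$ of a Brownian motion, and put $w_{z,t}=e^{zH_t-Nz^2t/2}$. Define
$$U_t=\mathrm{Av}\,w_{\beta,t}(\sigma)w_{\beta,t}(\sigma')\,\xi_N^n .$$
The kernel $\xi_N^n$ is positive definite. Thus $\sqrt{U_t}$ is the norm of a vector martingale, and is a submartingale.

To estimate $U_1$, fix $\rho_0$ such that $\beta^2|\xi_N|\le R^2/8+1/N$ for $|R|\le\rho_0$. By Cauchy–Schwarz and (24), the pairs with $|R|\le\rho_0$ contribute at most $(C\epsilon^{p/2})^n$ in expectation. The other pairs always contribute at most $L^2$. By (15) and (16), they contribute at most $e^{-c'N}$ on the event of Corollary 5 with $\eta=I/2$. By (17) with $t=I/4$, the expectation of $L$ outside that event is exponentially small. None of these rates depends on $n$. Hence, for small $\epsilon$,
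$$\mathbb E\sqrt{U_1}\le(C\epsilon^{p/2})^{n/2} .$$
Let $\tau$ be the first time at which $\sqrt{U_t}\ge20\,\mathbb E\sqrt{U_1}$ or $\max|H_t|\ge2N$. Doob's inequality and a union bound give $\mathbb P(\tau>1)\ge9/10$.

For $|z-\beta|\le\epsilon$ and $0\le\rho\le\epsilon$, put
$$a_j(t)=\mathbb E\,\mathrm{Av}\,w_{z,t\wedge\tau}(\sigma)\,\overline{w_{z,t\wedge\tau}(\sigma')}\,k_\rho\,\xi_N^j .$$
All these kernels are positive definite. Itô's formula therefore gives
$$a_j(t)\le a_j(0)+N|z|^2\int_0^ta_{j+1}(s)\,ds .$$
Up to time $\tau\wedge1$ one has $|w_{z,t}|\le e^{C\epsilon N}w_{\beta,t}$. Also $0\le k_\rho\le e^{\epsilon N}$ and $\xi_N^n\ge0$. Thus $a_n\le(C\epsilon^{p/2})^n$. Iterating $n$ times and using (24) with $p\ge4$,
$$a_0(1)\le e^{CN\rho^p}+\sum_{1\le j<n}(Cj/N)^j+(C\epsilon)^n\le e^{CN\rho^p}+\frac CN .$$

Taking $\rho=0$ gives $\mathbb E[|L(z)-1|^2;\tau>1]\le C/N$. Next let $\Pi_d$ be the projection of $L^2(\Sigma)$ on polynomials of degree at most $d$. The kernel $k_\rho$ multiplies the component of degree $d$ by $\rho^d$. Taking $\rho^p=l/N$ gives
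$$\mathbb E\big[\|\Pi_{lp}w_z\|_2^2;\,\tau>1\big]\le(CN/l)^l\qquad(1\le l\le\epsilon^pN).$$

The function
$$N|L(z)-1|^2+\sum_{1\le l\le\epsilon^pN}\Big(\frac l{2CN}\Big)^l\|\Pi_{lp}w_z\|_2^2$$
is subharmonic in $z$ and has bounded expectation on $\{\tau>1\}$. By the mean value inequality and Markov's inequality, with probability at least $3/4$ one has $\tau>1$ and this function is bounded by a constant on $|z-\beta|\le\epsilon/2$.

Finally, hypercontractivity on the cube [23] gives
$$\|H_v\|_{2l}\le(2l)^{p/2}\|H_v\|_2\le Cl^{p/2}N^{(1-p)/2}|v| .$$
Since $|\mathrm{Av}\,w_zH_v^l|\le\|\Pi_{lp}w_z\|_2\|H_v\|_{2l}^l$, the second bound in (23) holds with $(l/N)^{(p-3)/2}$ in place of $\sqrt{l/N}$. This suffices because $p\ge4$. ∎

The next statement is deterministic. It continues (23) along a line in the space of couplings, in the spirit of Barvinok's interpolation method [24].

**Proposition 9.** *Given $K,c>0$, there are $\epsilon,r,C>0$ with the following property. Suppose that*

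- *$g$ satisfies the conclusions of Lemma 8, and $|g'-g|\le K\sqrt N$;*
- *$(g,\Sigma)$ and $(g',A)$ are $(c,\epsilon)$-paramagnetic;*
- *$L^g_{A^c}\le e^{-cN}$.*

*Then $|L_A^{g'}(z)-1|\le CN^{-1/2}$ for $|z-\beta|\le r$.*

*Proof.* Put $v=g'-g$ and
$$\Lambda(u)=\mathrm{Av}\,w_z^g\,e^{uH_v}1_A .$$
This function is entire, and $\Lambda(z)=L_A^{g'}(z)$. Let $a=\min(1,c/(\beta K))$, and let $\Omega$ be the rectangle
$$-a\beta<\mathrm{Re}\,u<(1+a)\beta,\qquad|\mathrm{Im}\,u|<\beta .$$
The function $s\mapsto\ln L_A^{g+sv}$ is convex. By (15), it is at most $2\epsilon N$ at $s=-a$ and at $s=1+a$. Since $|w_z^g|\le e^{CrN}w^g_\beta$,
$$\sup_\Omega|\Lambda|\le e^{(2\epsilon+Cr)N} .$$

Let $T$ be the Taylor polynomial of $\Lambda$ at $0$ of degree $n=\lfloor\epsilon_1N\rfloor$. Write $1_A=1-1_{A^c}$, and use (23) and $|H_v|\le KN$. On $\Omega$ this gives
$$|T-1|\le\frac C{\sqrt N}+\sum_{l=1}^n\Big(CK\sqrt{l/N}\Big)^l+e^{(Cr-c)N}\sum_{l=0}^n\frac{(CKN)^l}{l!} .$$
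If $\epsilon_1$ and $r$ are small in terms of $K$ and $c$, the right side is $O(N^{-1/2})$.

Map $\Omega$ conformally onto the unit disc, fixing $0$. The disc $|z-\beta|\le a\beta/2$ is sent into a disc of some radius $\varrho<1$ about $0$. The difference $\Lambda-T$ vanishes to order greater than $n$ at $0$. By the Schwarz lemma,
$$|\Lambda(z)-T(z)|\le\varrho^{\,n}\big(e^{(2\epsilon+Cr)N}+2\big).$$
This is exponentially small once $2\epsilon+Cr<\epsilon_1\ln(1/\varrho)$. ∎

Let $c_0\le1/32$ be a constant given by Corollary 5 for $\eta=I/2$. Let $\mathcal G$ be the set of $g$ that satisfy the conclusions of Lemma 8 and for which $(g,\Sigma)$ is $(c_0,\epsilon)$-paramagnetic. Then $\mathbb P(\mathcal G)\ge1/2$. For $K\ge2$, Gaussian isoperimetry gives
$$\mathbb P\big(\mathrm{dist}(g',\mathcal G)>K\sqrt N\big)\le e^{-KN} .\tag{25}$$

*Proof of Theorem 1.* Part (a) follows from Corollary 5, from (25) with $K>I$, and from Proposition 9 with $A=\Sigma$. Together with Proposition 6, it gives $P_N=e^{-NI+o(N)}$.

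Jensen's formula for $\mathrm{Av}\,e^{zH}$, which equals $1$ at $z=0$, gives $\mathcal N_r\le C\max|H|$ for $r\le1$. Part (a) and the Gaussian tail of $\max|H|$ then give the upper bound on $\mathbb E\,\mathcal N_r$.

For the lower bound, fix $0<r<\beta$ and put $\beta'=\beta-r/2$. Since $I(\beta')>I(\beta)$, one has $I_0(t)<I(\beta')$ for small $t>0$. Apply Proposition 6 at $\beta$ and part (a) at $\beta'$. With probability at least $e^{-NI_0(t)-o(N)}$, the following hold together:

- $L(\beta)\ge e^{tN}$;
- $|L(z)-1|\le1/2$ on a fixed disc around $\beta'$;
- $\max|H|\le CN$.

Suppose that, for infinitely many $N$, some such sample had no zero in $|z-\beta|<r$. The functions $N^{-1}\ln|L(z)|$ would be harmonic and uniformly bounded above there, and would tend to zero on an open subset. By Harnack's compactness theorem and unique continuation, they would tend to zero at $\beta$. This contradicts $L(\beta)\ge e^{tN}$.

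Letting $t\to0$ gives $\mathbb P(\mathcal N_r\ge1)\ge e^{-NI-o(N)}$. ∎

## 8 The Non Perturbative Term

This section proves Theorem 2. The glassy part of $L$ is first separated from the paramagnetic part. It is then compared with a function whose logarithm is convex in the couplings.

Fix a large $K$. Choose $q_0<q_*$ as in Lemma 4(a), with $\beta Kq_0\le1/32$. Put
$$\ell^g(\sigma)=L^g_{\{|R(\sigma,\cdot)|\ge q_0/2\}},\qquad c=c_0q_0^2/20 .$$
By (16), for small $\epsilon$ every $g\in\mathcal G$ satisfies $\max\ell^g\le e^{-4cN}$.

Denote the random sample by $g'$. Let $\mathcal E$ be the event that $g'$ satisfies the conclusion of Lemma 4(a), lies within $K\sqrt N$ of some $g\in\mathcal G$, and has $L\le e^{cN}$. By (17) and (25), $\mathbb P(\mathcal E^c)\le e^{-N(I+c)}$. Define
$$\mathcal S=\{\sigma:\ell^{g'}(\sigma)\ge e^{-cN}\},\qquad B=L_{\mathcal S}^{g'} .$$

**The paramagnetic part.** On $\mathcal E$, the symmetry of the overlap gives
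$$L^g_{\mathcal S}\le e^{cN}\mathrm{Av}\,w^g\ell^{g'}=e^{cN}\mathrm{Av}\,w^{g'}\ell^g\le e^{-2cN} .\tag{26}$$
Let $\mu$ be pure on $\mathcal S^c$ with $q_\mu\ge q_0$. By (10), there is $\sigma\notin\mathcal S$ such that $U=\{|R(\sigma,\cdot)|\ge q_0/2\}$ has $\mu(U)\ge1-C\delta^2$. Hence
$$NF_{g'}(\mu)\le\mu(U)\ln\ell^{g'}(\sigma)+\mu(U^c)\ln L+\ln2\le-cN/2 .$$
Together with Lemma 4(a), this shows that $(g',\mathcal S^c)$ is $(c/2,\epsilon)$-paramagnetic. Proposition 9 and (16) now give, on $\mathcal E$ and uniformly for $z$ near $\beta$,
$$L(z)=1+L_{\mathcal S}(z)+O(N^{-1/2}),\qquad\max\ell^{g'}\le B+e^{-c'N} .\tag{27}$$
In particular $L\ge1-CN^{-1/2}$ on $\mathcal E$. This proves the second claim of (a).

**The glassy part.** Let $\mu$ be pure on $\mathcal S$ with $q_\mu\le q_0$. By (12) and (26), $F_{g'}(\mu)\le-2c+q_\mu/32+\epsilon$. Averaging this with the bound of Lemma 4(a) gives
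$$F_{g'}(\mu)\le-c+\epsilon .\tag{28}$$
So if $B\ge e^{-cN/2}$, every good cell of the Gibbs measure $\mu_B$ on $\mathcal S$ has overlap greater than $q_0$.

This has two consequences. First, by Lemma 4(b) with $\delta\to0$,
$$\mathbb P(B\ge e^{tN},\,\mathcal E)\le e^{-NI_{q_0}(t)+o(N)}\qquad(t>-c/2).\tag{29}$$
Second, (10) applied in each good cell shows that, when $B\ge e^{-cN/2}$,
$$\mu_B\big(\ell^{g'}\ge\delta B/2M\big)\ge1-3\delta .$$

**A convex substitute.** For $s>0$ put
$$\Xi=\big(\mathrm{Av}\,w^{g'}(\ell^{g'})^s\big)^{1/(1+s)} .$$
The function $\ln\Xi$ is convex in $g'$, because sums, products and positive powers preserve log-convexity. On $\mathcal E$, (27) gives
$$\Xi^{1+s}\le2e^{-csN}+B(B+e^{-c'N})^s .$$
If moreover $B\ge e^{-cN/2}$, then
$$\Xi^{1+s}\ge(1-3\delta)(\delta/2M)^sB^{1+s} .$$
Given $\vartheta\in(1/2,1)$, choose $\delta$ small and then $s$ small. For some $c_1>0$ one obtains
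$$\vartheta B-e^{-c_1N}\le\Xi\le B+e^{-c_1N}\qquad\text{on }\mathcal E.\tag{30}$$

Define $y_N(t)$ by
$$\mathbb P(\Xi>e^{tN})=\mathbb P\big(\gamma>\sqrt N\,y_N(t)\big).$$
Ehrhard's inequality [25] states that the Gaussian quantile of the measure of a convex set is concave under Minkowski combinations. Applied to the sublevel sets of $\ln\Xi$, it shows that the increasing function $y_N$ is concave.

Let $y(t)=\sqrt{2I_{q_0}(t)}$. By (29) and (30), $\liminf y_N(t)\ge y(t)$ for $t$ near $0$. By Proposition 6, (27) and (30), $y_N(t)\to y(t)$ for small $t>0$. Hence also $y_N(0)\to y(0)$. By (7), $y(0)y'(0)=m_*$.

Take $0<t_1\ll t_2\ll1$. On $[-t_1,t_1]$, concavity and monotonicity confine the slopes of $y_N$ between
$$\frac{y_N(t_2)-y_N(t_1)}{t_2-t_1}\qquad\text{and}\qquad\frac{y_N(0)-y_N(-t_2)}{t_2-t_1} .$$
These slopes are therefore as close to $y'(0)$ as desired. The Gaussian tail estimate gives, almost everywhere on this interval and with $x=e^{tN}$,
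$$-\frac{d\ln\mathbb P(\Xi>x)}{d\ln x}=(1+o(1))\,y_N(t)\,y_N'(t).$$
So for every $\eta>0$ there is $t_1\in(0,c)$ such that, for $e^{-t_1N}\le x\le x'\le e^{t_1N}$,
$$(x'/x)^{-m_*-\eta}\le\frac{\mathbb P(\Xi>x')}{\mathbb P(\Xi>x)}\le(x'/x)^{-m_*+\eta} .\tag{31}$$

*Proof of (a).* The event $\mathcal E^c$ is negligible compared with $\mathbb P(\Xi>1)=e^{-NI+o(N)}$. By (27), (30) and (31), all limit points of $\mathbb P(L-1>x)/\mathbb P(\Xi>1)$ lie between $x^{-m_*}$ and $(\vartheta x)^{-m_*}$. Divide by the same ratio at $x=1$, and let $\vartheta\to1$. ∎

*Proof of (b).* Suppose that $\mathcal E$ holds, that $B\ge x/2$, and that $\mu_B$ gives mass at least $\eta$ to one of the sets
$$\{\pm(H/N-\beta-\Delta)\ge\eta\}.$$
By (11), there is a pure $\mu$ on the intersection of this set with $\mathcal S$ such that $F(\mu)\ge-O(1/N)$. By (28), $q_\mu>q_0$.

Take $u$ small, with the corresponding sign. At inverse temperature $\beta+u$, the free energy of $\mu$ is at least $\Delta u+\eta|u|/2$. By Lemma 4(b) and (7), this has probability at most $e^{-N(I+c'')}$ with $c''>0$.

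Conditionally on $L-1>x$, the energy $H/N$ therefore concentrates at $\beta+\Delta$ under $\mu_B$. It is bounded on $\mathcal E$, and $B$ is tight by (a). Now use (27) and
$$L_{\mathcal S}(\beta+\omega/N)=Be^{-\omega^2/2N}\mu_B\big(e^{\omega(H/N-\beta)}\big).$$
Hurwitz's theorem locates the zeros. ∎

*Proof of (c).* Since $\mathbb E(L-1)=0$, it remains to evaluate $\mathbb E[r_k(L-1);|L-1|>x_N]$. Choose $\eta$ with $k<m_*-\eta$ and $m_*+\eta<k+1$, and take $t_1$ as in (31).

The samples with $L-1>e^{t_1N}$ contribute $o(P_N)$, by (17) and $k<\underline m$. The other samples outside $\mathcal E$ have probability at most $2e^{-KN}$. For large $K$ they also contribute $o(P_N)$, by Cauchy–Schwarz and $\mathbb E\,r_k(L-1)^2\le e^{C_kN}$. On $\mathcal E$ there is no sample with $L-1<-x_N$.

For $x_N\le x\le e^{t_1N}$, equations (27), (30) and (31) give
$$\mathbb P(L-1>x,\,\mathcal E)\le\mathbb P(\Xi>x/2)\le CP_N\max\big(x^{-m_*-\eta},x^{-m_*+\eta}\big).$$
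Integrate by parts, using $r_k'(x)=(-x)^k/(1+x)$. The boundary term at $x_N$ is $O(x_N^{k+1-m_*-\eta}P_N)=o(P_N)$. By (a) and dominated convergence,
$$\frac{\mathbb E[r_k(L-1);\,|L-1|>x_N]}{P_N}\to(-1)^k\int_0^\infty\frac{x^{k-m_*}}{1+x}\,dx=\frac\pi{\sin\pi m_*} .$$
This proves (9). ∎

## 9 The Large $p$ Limit

This section proves Theorem 3, and constants here do not depend on $p$. Put $V(q)=\sup_mS(m,q)$ and fix $V_0>\max(I_\infty+1,\,m_\infty\ln2)$. By (4), $V(1)\le I_\infty$.

*Small $b$.* By (5), there is $\lambda_0>0$ such that $V(q)\ge V_0$ when $\lambda\le\lambda_0q$. For the remaining $q$, and large $p$, one has $q\ge1/2$ and hence $\lambda\ge\lambda_0/2$. Splitting at $Y=m\lambda/2$ gives
$$e^\kappa\le2^me^{-m^2\lambda/8}+(1+e^{-m\lambda})^m .$$
So $\kappa\le1$ for all sufficiently large $m$, uniformly in these $q$. By (4), there is $b_0\in(0,\beta^2)$ such that $V(q)\ge V_0$ whenever $b(q)\le b_0$. Such $q$ are not minimizers, and they satisfy $m(q)\ge1+V_0/\ln2>m_\infty$.

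*The remaining interval.* With $y=(p-1)(1-q)$ one has $b\le\beta^2(1+y)e^{-y}$. Thus $b\ge b_0$ forces $y\le C$ and $\lambda\ge cp$. By (4), only bounded values of $m$ matter.

Write $e^\kappa-1=\mathbb E\chi_m(Y)$, where $\chi_m(Y)=(1+e^{-2Y})^m1_{Y>0}-1$. The function $\chi_m$ and its first two $m$-derivatives are bounded by $C\min(1,e^{-2Y})$. Their squares therefore have mean at most $C\,\mathbb Ee^{-Y}\le Ce^{-\lambda/2}$. Differentiating the Gaussian density and applying Cauchy–Schwarz shows that $\kappa$ and its first two derivatives in $(m,q)$ are $O(e^{-cp})$. Hence
$$m(q)=\frac12+\frac{\ln2}{b(q)}+O(e^{-cp}),\qquad V'(q)=-\tfrac12m(q)\big(m(q)-1\big)\,b'(q)+O(e^{-cp}).$$

Here $b(q)\le b(1)=\beta^2<2\ln2$, so $m(q)$ stays away from $1$. Also
$$b'(q)=p(p-1)\beta^2q^{p-2}(1-q).$$
Every minimizer is stationary, as in Section 3, and so satisfies $1-q=O(e^{-cp})$. On that interval
$$V''=\tfrac12m_\infty(m_\infty-1)\,p(p-1)\beta^2\,(1+o(1))>0 .$$
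The minimizer is therefore unique. The estimates for $m_*$, $\underline m$ and $I$ follow from these formulas and (4). In particular $I>0$, and by continuity this persists at slightly larger $\beta$, so $\beta<\beta_c$. ∎

## 10 Conclusion

For every $p\ge4$ and every temperature above the transition, the one-block saddle point has a meaning that does not refer to replicas. Its action is the exponential cost of bringing a zero of the partition function next to the real axis.

When the saddle point is unique, its other parameters are observable too. The block size is the tail index of $Z/\mathbb EZ-1$, and the block size and overlap together fix the spacing of the zeros. Under the hypothesis of Theorem 2(c), the factor $\pi/\sin\pi m_*$, which in [1] comes from the contour integral over block sizes, is the integral of the subtracted logarithm against this tail.

Several questions remain open. The amplitude $P_N$ has been found only to exponential order, while [1] predicts a prefactor of order $N^{-1/2}$. Uniqueness of the saddle point has been proved only for large $p$. For $p=3$ the Taylor coefficients in Lemma 8 lose their small factor, and a different argument is needed. The Potts glass of [1] has not been treated.
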